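# A SHORT PROOF OF STONE'S THEOREM ON ADMISSIBLE SELECTION OF A NORMAL LINEAR REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

> Let one of finitely many submodels of a normal linear regression model with fixed design be selected and fitted by projection, the loss being integrated squared error plus a nonrandom complexity cost. Stone (1981) proved that the rule minimizing the empirical loss is admissible among selection rules, and is exponentially close to Bayes for the uniform priors on the dilates of a certain polyhedron. A shorter proof of the whole theorem is given. Once the error vector is restricted to a large ball, a reflection shows that the rule is exactly Bayes. Both assertions then follow from one inequality, whose only remainder is a normal tail integral.

*Key words and phrases.* Admissibility, model selection, complexity cost, truncation, reflection.

## 1. Background and statement of results

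Let $M$ be a collection of measurable functions on a space $\mathcal X$, let $M_0\subset M$ be a vector space of finite dimension $p\ge1$, and let $M_1,\dots,M_K$ be distinct proper subspaces of $M_0$. The observations $Y_1,\dots,Y_n$ are independent, and $Y_i$ is $N(m(x_i),\sigma^2)$, where $\sigma>0$ and $m\in M$ is unknown. The points $x_1,\dots,x_n$ are fixed, and no nonzero member of $M_0$ vanishes at all of them.

Accuracy is measured through the inner product $(f,g)=\int fg\,d\mu$ and its norm $\|\ \|$. Here $\mu$ is a probability measure on $\mathcal X$ such that $\|f\|<\infty$ for $f\in M$ and $\|f\|>0$ for nonzero $f\in M_0$. Write $P_k$ for the projection of $M_0$ onto $M_k$ that is orthogonal for this inner product. With $\bar m_0$ the least squares estimator in $M_0$, the fit in model $k$ is $\bar m_k=P_k\bar m_0$. Given real constants $C_0,\dots,C_K$, the loss from selecting $k$ is

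$$L(m,k)=\|\bar m_k-m\|^2+C_k .$$

A *model selection rule* $\hat k$ chooses an element of $\{0,\dots,K\}$ from the data, with randomization allowed. Two rules are *equivalent* if they agree almost surely; this does not depend on $m$. The rule under study is $\bar k$, the smallest $k$ that minimizes $\|\bar m_k-\bar m_0\|^2+C_k$.

EXAMPLE. If $\mu$ is the empirical distribution of the $x_i$, then $\bar m_k$ is the least squares fit in $M_k$. If also $C_k=2n^{-1}\sigma^2\dim M_k$, then $\bar k$ minimizes the criterion of Mallows (1973) for known variance.

For a prior $\rho$, put $r(\rho,\hat k)=\int E_mL(m,\hat k)\,\rho(dm)$ and $r(\rho)=\inf_{\hat k}r(\rho,\hat k)$. Give $M_0$ the Lebesgue measure determined by the design inner product $\sum_i f(x_i)g(x_i)$. For a set $A$ of finite positive measure $|A|$, write $\rho_A$ for the uniform distribution on $A$.

**THEOREM 1** (Stone (1981)). *Under the assumptions above, $M_0$ contains a compact convex polyhedron $A$, with the origin in its interior, that has the following properties.*

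(i) *For some $\delta>0$,*
$$r(\rho_{cA},\bar k)-r(\rho_{cA})=o(e^{-\delta c^2})\qquad\text{as } c\to\infty .$$

(ii) *Every rule $\hat k$ not equivalent to $\bar k$ satisfies*
$$\liminf_{c\to\infty}c^p\,[\,r(\rho_{cA},\hat k)-r(\rho_{cA},\bar k)\,]>0 .$$

By (ii), a rule not equivalent to $\bar k$ has larger risk than $\bar k$ at some $m\in M_0$. Hence $\bar k$ is admissible among model selection rules. This use of a family of priors goes back to Blyth (1951).

Meeden and Arnold (1979) had treated a one-dimensional problem with a complexity cost. Kempthorne (1984) showed that, for squared prediction error with no such cost, every variable selection procedure is admissible among least squares fits. Kempthorne (1987) obtained complete classes when there is a complexity cost and the estimate may be chosen freely. The original proof of Theorem 1 is the only one known to me, though I have not been able to consult the asymptotic sequel, Stone (1982).

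That proof compares $\bar k$ with the Bayes rule for $\rho_{cA}$. It requires three asymptotic lemmas: one on the marginal density of the data, one bounding the posterior mean on a neighborhood of $cA$, and one giving an exponentially accurate estimate of a component of that mean near each submodel. It then shows that the Bayes rule selects only submodels to which the last estimate applies. A further argument, using locally uniform convergence of the posterior loss, leads from (i) to (ii).

Two of Stone's ideas are kept here. The polyhedron comes from his covering of the sphere, and a cancellation by symmetry about a submodel already occurs in his Lemma 3. What is new is that large errors are set aside *before* any rules are compared. For the remaining errors, a submodel near the data has an exact symmetry, while a submodel far from the data loses to $\bar k$ pointwise. No posterior quantity has to be approximated, and the Bayes rule for $\rho_{cA}$ never appears. The three asymptotic lemmas are therefore not needed, and (i) and (ii) are obtained together.

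Section 2 puts the problem in coordinates, and Section 3 contains the proof. No result of Stone (1981) is assumed.

## 2. Reduction to canonical form

The priors in Theorem 1 are carried by $M_0$, so only $m\in M_0$ need be considered. Choose a basis of $M_0$ that is orthonormal for the design inner product, and use it to identify $M_0$ with $V_0=\mathbb R^p$. Then $M_k$ becomes a subspace $V_k$, the true function becomes a vector $v$, and $\bar m_0$ becomes a random vector $Z$ such that $Z-v$ has density

$$N(\xi)=(2\pi\sigma^2)^{-p/2}e^{-|\xi|^2/2\sigma^2}.$$

The usual inner product and norm are written "$\cdot$" and $|\ |$. Words such as "distance" and the symbol $\perp$ refer to them. The symbols $(\ ,\ )$, $\|\ \|$ and $P_k$ keep their meanings from Section 1.

The least squares residuals are independent of $Z$, and their distribution does not involve $v$. Thus every rule $\hat k$ has selection probabilities $\pi_k(z)=\Pr(\hat k=k\mid Z=z)$ that do not involve $v$, and these determine its risk.

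Set

$$w_k(z)=z-P_kz,\qquad T_k(z)=\|w_k(z)\|^2+C_k,\qquad \ell_k(z,\xi)=\|\xi-w_k(z)\|^2+C_k .$$

Then $\bar k(z)$ minimizes $T_k(z)$, and $\ell_k(z,\xi)$ is the loss from selecting $k$ when $Z=z$ and $v=z-\xi$. Consequently

$$r(\rho_{cA},\hat k)=\frac1{|cA|}\iint\sum_k\pi_k(z)\,\ell_k(z,\xi)\,I_{cA}(z-\xi)N(\xi)\,d\xi\,dz. \tag{2.1}$$

This is finite when $A$ is bounded. The rule $\hat k$ is equivalent to $\bar k$ exactly when $\pi_{\bar k(z)}(z)=1$ for almost every $z$. Theorem 1 is therefore a restatement of the following result.

**THEOREM 1′.** *For the Bayes risks* (2.1), *assertions* (i) *and* (ii) *of Theorem* 1 *hold for some compact convex polyhedron $A\subset\mathbb R^p$ with the origin in its interior.*

Two normalizations are convenient. Adding a constant to the loss, or multiplying it by a positive constant, affects neither $\bar k$ nor the theorem. So it may be assumed that $C_k\ge0$ for all $k$ and that, for some $\eta\geq 1$,

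$$\|v\|\le|v|\le\eta\|v\|,\qquad v\in\mathbb R^p .$$

Since $T_{\bar k(z)}(z)\le T_0(z)=C_0$, it follows that

$$\|w_{\bar k(z)}(z)\|^2\le C_0\qquad\text{and}\qquad \ell_{\bar k(z)}(z,\xi)\le 2\|\xi\|^2+2T_{\bar k(z)}(z)\le2(|\xi|^2+C_0). \tag{2.2}$$

## 3. Proof of Theorem 1′

Let $Q_k$ be the Euclidean orthogonal projection onto $V_k$. The first lemma supplies the polyhedron. When all the $V_k$ are coordinate subspaces, the cube $[-1,1]^p$ has the required property.

**LEMMA 1.** *There are a number $\epsilon>0$ and a compact convex polyhedron $A$, with the origin in its interior, such that for every $k$*

$$v\in A,\quad v'-v\perp V_k,\quad \operatorname{dist}(v',V_k)\le\epsilon\qquad\Longrightarrow\qquad v'\in A .$$

PROOF. For each unit vector $u$, choose $\epsilon_u\in(0,\frac12]$ so that $|Q_ku|\le1-2\epsilon_u$ whenever $u\notin V_k$. The open half-spaces $\{v:u\cdot v>1-\epsilon_u\}$ cover the unit sphere, so those indexed by some finite set $F$ already do. Put

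$$A=\{v:u\cdot v\le1-\epsilon_u\ \text{ for all }u\in F\},\qquad \epsilon=\min_{u\in F}\epsilon_u .$$

This closed convex set contains the ball of radius $\frac12$ about the origin and misses the unit sphere. It therefore lies in the unit ball.

Let $v,v'$ be as in the statement, so that $Q_kv'=Q_kv$, and let $u\in F$. If $u\in V_k$, then $u\cdot v'=u\cdot v\le1-\epsilon_u$. Otherwise

$$u\cdot v'=Q_ku\cdot v+u\cdot(v'-Q_kv')\le(1-2\epsilon_u)+\epsilon\le1-\epsilon_u .$$

Hence $v'\in A$. ∎

Fix this $A$ and $\epsilon$. Put $t=\epsilon c/(3\eta+1)$, and take $c$ so large that $t^2\ge C_0+1$. Define

$$S_c(z)=\{\xi:|\xi|\le t,\ z-\xi\in cA\},\qquad q_c(z)=\int_{S_c(z)}N(\xi)\,d\xi,$$

$$D_k(z)=\min\{1,\ T_k(z)-T_{\bar k(z)}(z)\}\ge0 .$$

The next lemma implies that $\bar k$ is exactly Bayes for $\rho_{cA}$ when the error is conditioned to have length at most $t$.

**LEMMA 2.** *For every $z$ and $k$,*

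$$\int_{S_c(z)}\{\ell_k(z,\xi)-\ell_{\bar k(z)}(z,\xi)\}N(\xi)\,d\xi\ \ge\ D_k(z)\,q_c(z).$$

PROOF. Fix $z$, drop it from the notation, and write $S=S_c(z)$.

Suppose first that $\|w_k\|>3t$. For $\xi\in S$ we have $\ell_k(\xi)\ge4t^2$, while $\ell_{\bar k}(\xi)\le2t^2+2C_0$ by (2.2). The difference is at least $2$, which settles this case.

Suppose now that $\|w_k\|\le3t$, and let $R=2Q_k-I$ be the reflection in $V_k$. For $\xi\in S$, consider $v=z-\xi\in cA$ and $v'=z-R\xi$. Then $v'-v=2(\xi-Q_k\xi)\perp V_k$ and

$$\operatorname{dist}(v',V_k)\le|v'-P_kz|\le|w_k|+|\xi|\le(3\eta+1)t=\epsilon c .$$

Lemma 1, dilated by $c$, gives $v'\in cA$. Thus $R\xi\in S$, and since $R$ is an involution, $RS=S$.

The reflection also preserves $N(\xi)\,d\xi$. The vector $b=\int_S\xi N(\xi)\,d\xi$ is therefore fixed by $R$. This means that $b\in V_k$, and so $(w_k,b)=0$. Expanding the square in $\ell_k$ now gives

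$$\int_S\ell_k(\xi)N(\xi)\,d\xi=T_k\,q_c+\int_S\|\xi\|^2N(\xi)\,d\xi .$$

The same identity holds with $\bar k$ in place of $k$, because $\|w_{\bar k}\|\le t$ by (2.2). Subtracting the two identities finishes the proof. ∎

To prove Theorem 1′, let $\hat k$ be any rule and set $D(z)=\sum_k\pi_k(z)D_k(z)\ge0$. Express $r(\rho_{cA},\hat k)-r(\rho_{cA},\bar k)$ by means of (2.1), and split the integral at $|\xi|=t$. Where $|\xi|\le t$, apply Lemma 2. Where $|\xi|>t$, use $\ell_k\ge0$, (2.2) and $\int I_{cA}(z-\xi)\,dz=|cA|$. The result is

$$r(\rho_{cA},\hat k)-r(\rho_{cA},\bar k)\ \ge\ \frac1{c^p|A|}\int D(z)\,q_c(z)\,dz\ -\ \tau_c , \tag{3.1}$$

where

$$\tau_c=2\int_{|\xi|>t}(|\xi|^2+C_0)N(\xi)\,d\xi .$$

Since $(|\xi|^2+C_0)e^{|\xi|^2/4\sigma^2}N(\xi)$ is integrable,

$$\tau_c=o(e^{-t^2/4\sigma^2})=o(e^{-\delta c^2}),\qquad \delta=\frac{\epsilon^2}{4\sigma^2(3\eta+1)^2}.$$

*Proof of* (i). The integral in (3.1) is nonnegative, and $\tau_c$ does not depend on $\hat k$. Taking the infimum over $\hat k$ gives $0\le r(\rho_{cA},\bar k)-r(\rho_{cA})\le\tau_c$.

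*Proof of* (ii). The origin is interior to $A$, so the sets $S_c(z)$ increase to $\mathbb R^p$ and $q_c(z)\uparrow1$ for every $z$. Multiply (3.1) by $c^p$. By monotone convergence,

$$\liminf_{c\to\infty}c^p\,[\,r(\rho_{cA},\hat k)-r(\rho_{cA},\bar k)\,]\ \ge\ \frac1{|A|}\int D(z)\,dz .$$

For $j\ne k$, the quadratic forms $\|w_j\|^2$ and $\|w_k\|^2$ have different zero sets, namely $V_j$ and $V_k$. Hence $T_j-T_k$ is a nonconstant polynomial and vanishes only on a null set. For almost every $z$, then, $D_k(z)>0$ for all $k\ne\bar k(z)$. So $\int D(z)\,dz=0$ would force $\pi_{\bar k(z)}(z)=1$ almost everywhere, which says that $\hat k$ is equivalent to $\bar k$. This proves (ii), and with it Theorems 1′ and 1. ∎

REMARK. The derivation of (3.1) from (2.1) uses only that $N$ is a spherically symmetric density with finite second moment. Consider the canonical problem in which $Z$ alone is observed and $Z-v$ has such a density. If the density has bounded support, then $\tau_c=0$ for large $c$, and $\bar k$ is exactly Bayes for $\rho_{cA}$. If it is positive and has a finite moment of order $p+2$, then $\tau_c=o(c^{-p})$. In that case (ii) still holds, and (i) holds with $o(c^{-p})$ in place of the exponential rate.
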